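# Optimal Local Convergence Guarantees for Two-Grid Aggregation with Nonsymmetric M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation-based multigrid for upwind convection-diffusion equations has a convergence guarantee that is obtained by inspecting the symmetric part of the matrix, one aggregate at a time. We ask how much can be guaranteed from the diagonal blocks of the aggregates, and answer exactly. The setting is that of nonsingular M-matrices with nonnegative row and column sums, and of a two-grid scheme with one step of a smoother that is block diagonal with respect to the aggregates. We attach to each aggregate a computable compact subset of the complex plane. Over all matrices whose blocks come, up to scaling, from a given compact family, the two-grid operator (taken modulo the coarse space) has a uniformly bounded resolvent precisely outside the union of these sets. This union therefore gives the exact worst-case asymptotic convergence factor, with or without polynomial acceleration, nonnormality included. If the block diagonal smoother is optimized too, the best factor is the largest, over the aggregates, of the maximal correlation between the node where the flux enters and the node where it leaves. Undamped block Jacobi attains it without acceleration.

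## 1. Introduction

We are concerned with sparse linear systems

$$A\mathbf x=\mathbf b \tag{1.1}$$

such as those produced by upwind discretizations of

$$-\nu\Delta u+\mathbf v\cdot\operatorname{grad}(u)=f. \tag{1.2}$$

When the flow is divergence free and the scheme is conservative, $A$ has nonpositive offdiagonal entries and nonnegative row and column sums. We write $\mathcal M$ for the class of nonsingular real matrices with these properties.

For this class, Notay [11] obtained a guarantee for plain aggregation that does not require constant coefficients, building on [8, 9, 10]. Each aggregate $G$ receives a number $\mu(G)$, computed from the symmetric part of $A$. With one Jacobi step damped by $\omega$, every eigenvalue $\lambda\ne1$ of the two-grid preconditioned matrix satisfies

$$|\lambda-\omega|\le\omega,\qquad \operatorname{Re}\lambda\ge\min\Big(1,\ 1/\max_G\mu(G)\Big). \tag{1.3}$$

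Because this test is local, an algorithm can enforce it while it forms the aggregates. However, the test ignores the skew-symmetric part, and with it the direction of the flow. This suggests a question: *what is the best guarantee that can be read from the diagonal blocks of the aggregates?*

Later work has gone in other directions. Field of values bounds are given in [12], norm bounds in [6, 7, 18], and optimal transfer operators in [4]. For Markov chains, Earle and Van Koten [2], continuing a line that starts with [5], give a norm bound that can be pessimistic for irreversible chains, and an exact formula that involves the inverse of the whole matrix. These results are expressed through global quantities. To our knowledge, the optimal local guarantee has not been considered.

In this work we determine it. We show that the rest of the matrix, together with the coarse grid correction, acts on the aggregates through a contraction. This yields an inclusion set $\Gamma_G$ for each aggregate, which is a spectral value set in the sense of [3]. The main step is the converse: every point of $\Gamma_G$ is an approximate eigenvalue for matrices in $\mathcal M$ assembled from scaled copies of $G$. This is not obvious, since the couplings between aggregates all have the same sign, whereas the contraction is arbitrary. The proof adapts an idea of Pomatto, Strack, and Tamuz [13] on stochastic dominance. The sets $\Gamma_G$ thus play for the two-grid operator a role like that of minimal Geršgorin sets [17] for a matrix.

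We then optimize over the smoother and the acceleration. What remains is a single number $\gamma(G)\in[0,1]$, which is small when the flux crossing $G$ forgets where it entered. Suppose that $G$ passes the default test of [11] and that the row and column sums of $A$ vanish on $G$. Then $\gamma(G)\le5/6$, whereas the factor guaranteed in [11] for damped Jacobi is $\sqrt{0.9}\approx0.95$. For long aggregates aligned with a purely convective flow, the latter bound tends to 1 while $\gamma(G)=0$.

Some restrictions should be noted. The coarse system is solved exactly. There is one smoothing step, with a smoother that is block diagonal with respect to the aggregates. This covers damped Jacobi, block Jacobi, and Gauss–Seidel within aggregates, but not global Gauss–Seidel sweeps. Optimality refers to bounds that depend only on the diagonal blocks, up to scaling, and hold uniformly in the matrix size. The extremal matrices are sparse but need not be discretizations of (1.2). Extra information, such as symmetry or strictly positive row sums, may give better bounds.

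Section 2 introduces the local quantities, and section 3 contains the two-grid analysis. The optimal smoother is found in section 4. Examples follow in section 5 and conclusions in section 6.

## 2. Flux through an aggregate

We write $\|x\|_X^2=x^*Xx$, and $\|\cdot\|$ for the Euclidean norm. Let $A$ have positive diagonal $D$, nonpositive offdiagonal entries, and nonnegative row and column sums. The Cauchy–Schwarz inequality, applied row by row, gives $\|(D-A)x\|_{D^{-1}}\le\|x\|_D$; see [11, Lemma 3.1(4)]. Equivalently,

$$\|Ax\|_{D^{-1}}^2\le2\operatorname{Re}x^*Ax. \tag{2.1}$$

Hence every $A\in\mathcal M$ has a positive definite symmetric part $A_S$, and its principal submatrices belong to $\mathcal M$.

Let $A_G$ be the principal submatrix of an aggregate $G$, and let $D_G$ be its diagonal. Set

$$r=A_G\mathbf 1,\qquad c=A_G^T\mathbf 1,\qquad \phi=\mathbf 1^TA_G\mathbf 1>0,$$

and $R=\operatorname{diag}(r)$, $C=\operatorname{diag}(c)$. In terms of (1.2), $r_j$ is the flux that enters $G$ at node $j$, $c_j$ is the flux that leaves there, and $\phi$ is the total. Define

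$$\hat A_G=A_G-\frac{rc^T}{\phi},\qquad E_G=\Big(I-\frac{r\mathbf 1^T}{\phi}\Big)R^{1/2},\qquad F_G=C^{1/2}\Big(I-\frac{\mathbf 1c^T}{\phi}\Big). \tag{2.2}$$

The matrix $\hat A_G$ describes the aggregate with its outflow mixed and fed back as inflow. One has $\hat A_G\mathbf 1=F_G\mathbf 1=0$ and $\mathbf 1^TE_G=0$. Moreover,

$$\|F_Gx\|=\min_t\|x-t\mathbf 1\|_C,\qquad \|E_G^Tx\|=\min_t\|x-t\mathbf 1\|_R. \tag{2.3}$$

Note also that $E_G$ equals $R^{1/2}$ times the orthogonal projector onto $(R^{1/2}\mathbf 1)^\perp$. Therefore

$$\{E_Gw:\|w\|\le1\}=\{Ry: r^Ty=0,\ \|y\|_R\le1\}. \tag{2.4}$$

Our quality measure is

$$\gamma(G)=\|F_GA_G^{-1}E_G\|=\big\|C^{1/2}\big(A_G^{-1}-\phi^{-1}\mathbf 1\mathbf 1^T\big)R^{1/2}\big\|. \tag{2.5}$$

To interpret it, observe that $\phi^{-1}CA_G^{-1}R$ is nonnegative, with row sums $c/\phi$ and column sums $r/\phi$. It is the joint distribution of the exit and entry nodes of a particle carried through $G$. The number $\gamma(G)$ is the maximal correlation [14] of this distribution. It equals the second singular value of $C^{1/2}A_G^{-1}R^{1/2}$, the first being 1.

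For comparison with [11], set $L_G=\frac12(A_G+A_G^T-R-C)$. Let $\kappa(G)\in[0,\infty]$ be the smallest constant such that

$$\min_t\|x-t\mathbf 1\|_{D_G}^2\le\kappa(G)\,x^*L_Gx\quad\text{for all }x. \tag{2.6}$$

If the row and column sums of $A$ vanish on $G$, then $\kappa(G)=\omega\mu(G)$. Singletons have $\gamma(G)=\kappa(G)=0$.

## 3. Two-grid analysis

### 3.1. General setting

Let $A\in\mathcal M$ have order $n$, and partition its indices into aggregates. The columns of the prolongation $P$ are the indicator vectors of the aggregates. We write $\Lambda,\hat A,E,F$ for the block diagonal matrices with blocks $A_G,\hat A_G,E_G,F_G$. We keep the symbols $r,c,R,C$ for the concatenated quantities. The smoother $M$ is block diagonal, with real nonsingular blocks $M_G$.

The iteration matrix $T$ and the preconditioner $B$ are given by

$$T=I-B^{-1}A=(I-M^{-1}A)(I-\Pi),\qquad \Pi=P(P^TAP)^{-1}P^TA.$$

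Since $TP=0$, only the class of the error modulo the range of $P$ matters. As in [2], we measure it by

$$\|x\|_*=\min_z\|x-Pz\|_D.$$

The quotient space is the orthogonal sum of the spaces $\mathbb C^G/\operatorname{span}(\mathbf 1)$. The matrix $B^{-1}A$ is the identity on the range of $P$, and on the quotient it induces

$$S=M^{-1}A(I-\Pi). \tag{3.1}$$

Spectra and norms of $S$ always refer to the quotient, on which $T=I-S$.

A *compact family* $\mathcal G$ is a set of pairs $(A_G,M_G)$ of bounded order, with $A_G\in\mathcal M$ and $M_G$ nonsingular, such that the pairs of each order form a compact set. Finite sets are examples. We assume that not all its members are singletons. By $\mathcal A(\mathcal G)$ we denote the set of all partitioned matrices $A\in\mathcal M$ of any order, with their smoothers, whose pairs of diagonal blocks are positive multiples of members of $\mathcal G$. A local test that accepts the members of $\mathcal G$, regardless of scaling, must answer for all of $\mathcal A(\mathcal G)$.

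### 3.2. Summary of previous results

The first lemma rearranges ingredients of [8, 11] to relate $\|\cdot\|_*$ to the usual norms.

**Lemma 3.1.** *Let $A\in\mathcal M$, $e=(I-\Pi)x$, and $\kappa=\max_G\kappa(G)$.*

(1) $\|Ae\|_{D^{-1}}\le\sqrt2\,\|e\|_{A_S}\le2\|x\|_*$.

(2) *If $\kappa<\infty$, then* $\|x\|_*\le\sqrt\kappa\,\|e\|_{A_S}\le\kappa\|Ae\|_{D^{-1}}$.

*Proof.* Since $P^TAe=0$, we have $e^*Ae=(x-Pz)^*Ae$ for all $z$. Thus $\|e\|_{A_S}^2\le\|x\|_*\|Ae\|_{D^{-1}}$, which together with (2.1) gives (1). Next, $A_S-\operatorname{diag}(L_G)$ is weakly diagonally dominant with nonnegative diagonal. Hence $\|x\|_*^2=\|e\|_*^2\le\kappa\|e\|_{A_S}^2$. Combining this with the previous inequality gives (2). ∎

Upper bounds in $\|\cdot\|_*$ thus always bound the residual after a coarse grid correction. When $\kappa$ is bounded, the two measures are uniformly equivalent.

The second lemma is the finite case of a classical theorem on the convex order; see [15]. Here and below, $\mathbb C$ is identified with $\mathbb R^2$.

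**Lemma 3.2.** *Let $e,y\in\mathbb C^n$, and let $r,c\in\mathbb R^n$ be nonnegative. Suppose that $\sum_jr_jf(y_j)\le\sum_jc_jf(e_j)$ for every convex $f:\mathbb C\to\mathbb R$. Then there is a nonnegative matrix $W$, with at most $4n$ nonzero entries, such that*

$$W\mathbf 1=r,\qquad W^T\mathbf 1=c,\qquad We=\operatorname{diag}(r)\,y.$$

*Proof.* If these equations have no nonnegative solution, Farkas' lemma gives real affine functions $\ell_i$ and numbers $b_j$ with $\ell_i(e_j)\le b_j$ for all $i,j$ and $\sum_ir_i\ell_i(y_i)>\sum_jc_jb_j$. Then $f=\max_i\ell_i$ violates the hypothesis. There are $4n$ real equations, so a basic feasible solution has at most $4n$ nonzero entries. ∎

### 3.3. Analysis

We first isolate everything in $S$ that is not local.

**Lemma 3.3.** *For every partitioned $A\in\mathcal M$, there is a real matrix $K$ with $\|K\|\le1$ such that*

$$A(I-\Pi)=\hat A-EKF. \tag{3.2}$$

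*Proof.* Write $A=\Lambda-W$. Then $W\ge0$, $W\mathbf 1\le r$, and $W^T\mathbf 1\le c$. For real $x$, set $e=(I-\Pi)x$ and $y_i=(We)_i/r_i$, with $y_i=0$ if $r_i=0$. Then $Ae=\Lambda e-Ry$. The Cauchy–Schwarz inequality gives $r_iy_i^2\le\sum_jW_{ij}e_j^2$, and so $\|y\|_R\le\|e\|_C$.

The relation $P^TAe=0$ says that, on each aggregate, the inflow and the outflow have the same mean $m_G$:

$$\sum_{j\in G}r_jy_j=\sum_{j\in G}c_je_j=\phi_G\,m_G.$$

Hence $w=R^{1/2}(y-Pm)$ satisfies

$$\|w\|^2=\|y\|_R^2-\sum_G\phi_Gm_G^2\ \le\ \|e\|_C^2-\sum_G\phi_Gm_G^2=\|Fe\|^2=\|Fx\|^2.$$

As $w$ is linear in $x$, we can write $w=KFx$ with $\|K\|\le1$. Finally,

$$Ae=(\Lambda e-RPm)-R(y-Pm)=\hat Ae-Ew=\hat Ax-EKFx.\qquad∎$$

Let $\hat S_G$ be the operator induced by $M_G^{-1}\hat A_G$ on $\mathbb C^G/\operatorname{span}(\mathbf 1)$. We define

$$H_G(\lambda)=F_G(\hat S_G-\lambda)^{-1}M_G^{-1}E_G,$$

$$\Gamma_G=\{\text{eigenvalues of }\hat S_G\}\cup\{\lambda:\|H_G(\lambda)\|\ge1\}. \tag{3.3}$$

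This is the set of eigenvalues that one aggregate could produce in (3.2) if $K$ were an arbitrary complex contraction.

To realize these values within $\mathcal M$, we must couple copies of $G$ so that each inflow value is an average of outflow values. By Lemma 3.2, this requires an inequality for all convex functions, whereas (3.3) only compares variances. We are free, however, to add a different constant to each copy. In one dimension, it is proved in [13, Theorem 2] that suitable independent noise turns equal means and strictly ordered variances into the convex order. That noise is unbounded in general. We need a finitely supported version in the plane, and obtain it by allowing a small correction.

For a finitely supported signed measure $\tau$ on $\mathbb C$, write $\tau\succeq0$ if $\int f\,d\tau\ge0$ for all convex $f$. Let $\tau^\zeta$ be the translate of $\tau$ by $\zeta$. For a fixed $\theta\in(0,1)$, set

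$$s_{z,v}=\theta\,\delta_{z+(1-\theta)v}+(1-\theta)\,\delta_{z-\theta v}-\delta_z.$$

**Lemma 3.4.** *Let $\tau$ have zero mass, zero first moment, and a nonnegative definite $2\times2$ matrix of second moments. For every $\varepsilon>0$, there are finitely many $\alpha_k,\beta_l>0$ and $\zeta_k,z_l,v_l\in\mathbb C$ such that*

$$\sum_k\alpha_k=1,\qquad\sum_l\beta_l|v_l|^2\le\varepsilon,\qquad\sum_k\alpha_k\tau^{\zeta_k}+\sum_l\beta_ls_{z_l,v_l}\succeq0.$$

The proof is given in Appendix A. We can now build the extremal matrices.

**Lemma 3.5.** *Let $\lambda\in\Gamma_G$ and $\delta>0$. There are a matrix in $\mathcal A(\{(A_G,M_G)\})$ and a vector $e$ such that*

$$\|e\|_*=1,\qquad\|(S-\lambda)e\|_*\le\delta.$$

*If $n$ is the order of this matrix, it has at most $4n$ nonzero entries outside its diagonal blocks.*

*Proof.* If $\lambda$ is an eigenvalue of $\hat S_G$, take $A=A_G$, for which $S=\hat S_G$. Otherwise, choose a unit vector $w$ with $\|H_G(\lambda)w\|\ge1$. Let $u$ be the representative of $(\hat S_G-\lambda)^{-1}M_G^{-1}E_Gw$ with $c^Tu=0$, and write $E_Gw=Ry$ as in (2.4). Then

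$$c^Tu=r^Ty=0,\qquad\|y\|_R\le1\le\|u\|_C,\qquad M_G^{-1}(A_Gu-Ry)-\lambda u\in\operatorname{span}(\mathbf 1). \tag{3.4}$$

In particular, $u$ is not constant and $c$ has at least two positive entries. Fix a node $j_0$ with $\theta=c_{j_0}/\phi\in(0,1)$. Let $q$ be the indicator vector of $j_0$ minus $\theta\mathbf 1$, so that $c^Tq=0$.

*Local states.* Call a pair $(u',y')$ of vectors on $G$ a state if $c^Tu'=r^Ty'$. Its defect is $\|M_G^{-1}(A_Gu'-Ry')-\lambda u'\|_*$, and its measure is $\sum_jc_j\delta_{u'_j}-\sum_jr_j\delta_{y'_j}$. We use two kinds of states.

- The regular states $(\xi u+\zeta\mathbf 1,\ \xi y+\zeta\mathbf 1)$, with $\xi\in\{1,\mathrm i\}$, have zero defect.
- The exceptional states $(z\mathbf 1+vq,\ z\mathbf 1)$ have measure $\phi\,s_{z,v}$ and defect $C_0|v|$, where $C_0=\|M_G^{-1}A_Gq-\lambda q\|_*$.

Let $\tau$ be the average of the measures of the two regular states with $\zeta=0$. By (3.4), its mass and first moment vanish. The second moment matrix of $\delta_z+\delta_{\mathrm iz}$ is $|z|^2I$, so that of $\tau$ is $\frac12(\|u\|_C^2-\|y\|_R^2)I$. Hence Lemma 3.4 applies to $\tau$.

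*Assembly.* For each $k$, take two copies of $(A_G,M_G)$ scaled by $\alpha_k/2$, carrying the two regular states with shift $\zeta_k$. For each $l$, take one copy scaled by $\beta_l/\phi$, carrying the exceptional state with parameters $z_l,v_l$. Let $\Lambda$ and $M$ be the resulting block diagonal matrices. Concatenate the first components of the states into $e$, and the second components into $\tilde y$.

The conclusion of Lemma 3.4 is exactly the hypothesis of Lemma 3.2 for $e$, $\tilde y$, and the weights $\Lambda\mathbf 1$, $\Lambda^T\mathbf 1$. Let $W$ be the matrix that this lemma provides. To keep $W$ away from the diagonal blocks, duplicate all copies with their states and replace $W$ by $\left(\begin{smallmatrix}0&W\\W&0\end{smallmatrix}\right)$.

The matrix $A_0=\Lambda-W$ has zero row and column sums. On a copy with scale $\alpha$ and state $(u',y')$, the vector $A_0e$ equals $\alpha(A_Gu'-Ry')$. Therefore

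$$P^TA_0e=0,\qquad\|e\|_*^2\ge2\|u\|_*^2>0,\qquad\|M^{-1}A_0e-\lambda e\|_*^2\le2C_0^2\varepsilon/\phi. \tag{3.5}$$

*Removing the singularity.* For $0<\eta<1$, set

$$A_\eta=\Lambda-(1-\eta)W=(1-\eta)A_0+\eta\Lambda.$$

Its symmetric part is positive definite, so $A_\eta\in\mathcal M$. Let $\Pi_\eta$ be its coarse grid projector, and let $d=\Pi_\eta e$. Since $P^TA_\eta d=P^TA_\eta e=\eta P^TWe$ and $d$ is in the range of $P$,

$$\eta\operatorname{Re}d^*\Lambda d\le\operatorname{Re}d^*A_\eta d=\eta\operatorname{Re}d^*We.$$

Thus $d$ stays bounded as $\eta\to0$, and $\operatorname{Re}d^*A_\eta d=O(\eta)$. By (2.1), $A_\eta d\to0$. Hence $Se=M^{-1}A_\eta(e-d)\to M^{-1}A_0e$. In view of (3.5), it suffices to take first $\varepsilon$ and then $\eta$ small enough, and to normalize $e$. ∎

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. For a compact set $\Gamma$, write $\|p\|_\Gamma=\max_\Gamma|p|$. Its asymptotic convergence factor [1] is

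$$\rho(\Gamma)=\lim_{k\to\infty}\inf_{p\in\mathcal P_k}\|p\|_\Gamma^{1/k}=\inf_{k\ge1}\inf_{p\in\mathcal P_k}\|p\|_\Gamma^{1/k}.$$

**Theorem 3.6.** *Let $\mathcal G$ be a compact family, and let $\Gamma$ be the union of its sets $\Gamma_G$. Then $\Gamma$ is compact, and the following statements hold, where $A$ ranges over $\mathcal A(\mathcal G)$.*

(1) *Every eigenvalue $\lambda\ne1$ of $B^{-1}A$ lies in $\Gamma$. Moreover, $(S-\lambda)^{-1}$ exists and is bounded uniformly in $A$ if and only if $\lambda\notin\Gamma$.*

(2) *For every polynomial $p$,*

$$\lim_{k\to\infty}\ \sup_A\|p(S)^k\|_*^{1/k}=\|p\|_\Gamma.$$

*In particular,* $\lim_k\sup_A\|T^k\|_*^{1/k}=\max_{\lambda\in\Gamma}|1-\lambda|$.

(3) *If the polynomial may depend on the matrix and on the initial error, then*

$$\lim_{k\to\infty}\Big(\sup_A\ \sup_{\|x\|_*=1}\ \min_{p\in\mathcal P_k}\|p(S)x\|_*\Big)^{1/k}=\rho(\Gamma).$$

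*Proof.* (1) Let $\lambda\notin\Gamma$, and let $X$ and $H$ be block diagonal with blocks $(\hat S_G-\lambda)^{-1}$ and $H_G(\lambda)$. By Lemma 3.3 and the Woodbury formula,

$$(S-\lambda)^{-1}=X+(XM^{-1}E)\,K(I-HK)^{-1}\,(FX). \tag{3.6}$$

The norms of $X$, $XM^{-1}E$, $FX$, and $H$ are maxima over the aggregates of local norms. These local norms are invariant under scaling of $(A_G,M_G)$ and continuous on $\mathcal G$. They are therefore bounded, and $\|H\|$ is bounded away from 1. So (3.6) is valid and uniformly bounded, which also proves the eigenvalue inclusion. For $\lambda\in\Gamma$, Lemma 3.5 excludes a uniform bound.

(2) Let $\mathbf S$ be the orthogonal direct sum of the operators $S$ over $\mathcal A(\mathcal G)$. It is bounded, by (3.2) and compactness. By (1), its spectrum is $\Gamma$, which is therefore compact. The claim is Gelfand's formula for $p(\mathbf S)$, combined with the spectral mapping theorem.

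(3) Fix $p\in\mathcal P_j$ and use $p^{\lfloor k/j\rfloor}\in\mathcal P_k$. By (2), the upper limit is at most $\|p\|_\Gamma^{1/j}$, hence at most $\rho(\Gamma)$.

For the lower bound, suppose first that $\Gamma$ is infinite, and fix $k$. Choose $\lambda_0,\dots,\lambda_k\in\Gamma$ maximizing the modulus of their Vandermonde determinant. The corresponding Lagrange polynomials are bounded by 1 on $\Gamma$. Thus $\|p\|_\Gamma\le(k+1)\max_j|p(\lambda_j)|$ whenever $\deg p\le k$.

For each $\lambda_j$, take an operator $S_j$ and a vector $e_j$ from Lemma 3.5. Since $\mathbf S$ is bounded and $\|\cdot\|_\Gamma$ is a norm on the polynomials of degree at most $k$,

$$\|p(S_j)e_j-p(\lambda_j)e_j\|_*\le C_k\,\delta\,\|p\|_\Gamma,$$

with $C_k$ independent of $p$ and $\delta$. The direct sum of the $k+1$ matrices belongs to $\mathcal A(\mathcal G)$. For it, the unit vector $x=(k+1)^{-1/2}(e_0,\dots,e_k)$ satisfies

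$$\|p(S)x\|_*\ge(k+1)^{-1/2}\big((k+1)^{-1}-C_k\delta\big)\|p\|_\Gamma\quad\text{for all }p\in\mathcal P_k.$$

Let $\delta\to0$, take $k$th roots, and let $k\to\infty$.

If $\Gamma$ is finite, each $H_G$ is a bounded rational function that vanishes at infinity, so $H_G=0$. Then $\Gamma$ consists of eigenvalues of $S$ for the matrices $A=A_G$. Both sides equal 1 if $0\in\Gamma$, and 0 otherwise. ∎

Statement (1) identifies $\Gamma$ as the spectrum of the family in the sense of Godunov and Ryabenkii; see [16]. In (2) and (3), the supremum precedes the limit. These statements therefore describe bounds of the form $C\rho^k$ with $C$ independent of the matrix, which eigenvalues alone do not provide.

When $\kappa(G)$ is bounded on $\mathcal G$, Lemma 3.1 shows that $\rho(\Gamma)$ is also the worst-case factor of right preconditioned GMRES in the $D^{-1}$ norm. Here the iteration starts with a coarse grid correction, and each cycle ends with one.

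We next check that the sets $\Gamma_G$ refine (1.3) on aggregates where the row and column sums vanish.

**Corollary 3.7.** *If $M_G=\omega^{-1}D_G$ with $\omega>0$ and $0<\kappa(G)<\infty$, then every $\lambda\in\Gamma_G$ satisfies $|\lambda-\omega|\le\omega$ and $\operatorname{Re}\lambda\ge\omega/\kappa(G)$.*

*Proof.* Consider a matrix from Lemma 3.5, and let $e=(I-\Pi)x$. The vector $Sx=\omega D^{-1}Ae$ is $D$-orthogonal to the range of $P$. Hence $\operatorname{Re}\langle Sx,x\rangle_*=\omega\|e\|_{A_S}^2$ and $\|Sx\|_*=\omega\|Ae\|_{D^{-1}}$. Lemma 3.1 then gives

$$\|Sx\|_*^2\le2\omega\operatorname{Re}\langle Sx,x\rangle_*,\qquad\operatorname{Re}\langle Sx,x\rangle_*\ge\frac{\omega}{\kappa(G)}\|x\|_*^2.$$

Insert the approximate eigenvectors and let $\delta\to0$. This yields $|\lambda|^2\le2\omega\operatorname{Re}\lambda$ and $\operatorname{Re}\lambda\ge\omega/\kappa(G)$. ∎

The algorithm of [11] also leaves some strongly diagonally dominant nodes out of the coarse grid. The eigenvalue inclusion extends to this case. For such a node $i$, let $r_i$ and $c_i$ be its absolute offdiagonal row and column sums. Use the blocks $\hat A_i=a_{ii}$, $E_i=\sqrt{r_i}$, $F_i=\sqrt{c_i}$, and factor out no constant. The proofs of (3.2) and (3.6) are unchanged. With damped Jacobi, the node contributes the disk $|\lambda-\omega|\le\omega\sqrt{r_ic_i}/a_{ii}$.

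## 4. Optimal smoother and aggregate quality

The set $\Gamma_G$ depends on the smoother, but the value $H_G(0)$ does not. This limits what any smoother can achieve.

**Theorem 4.1.** *Let $A_G\in\mathcal M$ have order at least 2.*

(1) *For every nonsingular $M_G$ and every $p\in\mathcal P_k$, one has* $\|p\|_{\Gamma_G}\ge\gamma(G)^k$.

(2) *For $M_G=A_G$, the set $\Gamma_G$ is the disk* $|\lambda-1|\le\gamma(G)$.

(3) $\gamma(G)\le\big(1+1/\kappa(G)\big)^{-1}\le1$.

*Consequently, for any compact family, the factor in Theorem 3.6(3) is at least $\max_G\gamma(G)$. With $M_G=A_G$, the unaccelerated iteration has exactly this worst-case factor.*

*Proof.* We begin with (3). Let $w$ be a real unit vector, and set $x=A_G^{-1}E_Gw$, $a=\|F_Gx\|$, $b=\|E_G^Tx\|$, and $s=(1+1/\kappa(G))^{-1}$. Since $R\le D_G$ and $C\le D_G$, relations (2.3) and (2.6) give $x^TL_Gx\ge(a^2+b^2)/(2\kappa(G))$. Therefore

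$$b\ge x^TE_Gw=x^TA_Gx=x^TL_Gx+\tfrac12\big(\|x\|_R^2+\|x\|_C^2\big)\ge\frac{a^2+b^2}{2s}.$$

It follows that $a^2\le2sb-b^2\le s^2$.

(1) Let $\Omega$ be the unbounded component of the complement of $\Gamma_G$. If $0\notin\Omega$, the maximum principle gives $\|p\|_{\Gamma_G}\ge1\ge\gamma(G)^k$.

If $0\in\Omega$, then $\hat S_G$ is invertible. From

$$\hat A_GA_G^{-1}=I-r\mathbf 1^T/\phi \tag{4.1}$$

we get $\hat A_GA_G^{-1}E_G=E_G$, and hence $H_G(0)=F_GA_G^{-1}E_G$. Choose unit vectors $w_1,w_2$ such that $h(\lambda)=w_1^TH_G(\lambda)w_2$ satisfies $h(0)=\gamma(G)$. The function $h$ is rational, vanishes at infinity, and has modulus less than 1 on $\Omega$. So $ph^k$ is analytic on $\Omega\cup\{\infty\}$ and continuous up to $\partial\Omega\subset\Gamma_G$. As in the Bernstein–Walsh lemma, the maximum principle gives $\gamma(G)^k=p(0)h(0)^k\le\|p\|_{\Gamma_G}$.

(2) The matrix $A_G^{-1}\hat A_G=I-\mathbf 1c^T/\phi$ is the identity modulo constants. Thus $H_G(\lambda)=(1-\lambda)^{-1}F_GA_G^{-1}E_G$.

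The last assertions now follow from Theorem 3.6. ∎

For block Jacobi, the guarantee also holds step by step, with no constant.

**Corollary 4.2.** *Let $A\in\mathcal M$ and $M=\Lambda$. Let $g_k=A(I-\Pi)T^kx$ be the residuals after the coarse grid corrections. For $k\ge1$, the vector $g_k$ vanishes wherever $r_i=0$, and*

$$|g_{k+1}|_r\le\max_G\gamma(G)\;|g_k|_r,\qquad\text{where }\ |g|_r^2=\sum_{r_i>0}|g_i|^2/r_i.$$

*Proof.* Since $P^Tg_k=0$, relations (3.2) and (4.1) give

$$g_{k+1}=g_k-A(I-\Pi)\Lambda^{-1}g_k=EKF\Lambda^{-1}g_k.$$

For $k\ge1$, (2.4) then allows us to write $g_k=Ew$ with $\|w\|=|g_k|_r$. Using (2.4) again, $|g_{k+1}|_r\le\|KF\Lambda^{-1}Ew\|\le\max_G\gamma(G)\,\|w\|$. ∎

These results suggest using $\gamma$ in place of $\mu$ in the acceptance tests of [11]. For a general aggregate, the test $\gamma(G)\le\bar\gamma$ requires the inverse of $A_G$ and a definiteness check of order $|G|$.

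For a pair $G=\{i,j\}$, everything is explicit. With $d=(1,-1)^T$,

$$\hat A_G=\frac{\det A_G}{\phi}\,dd^T,\qquad E_GE_G^T=\frac{r_ir_j}{\phi}\,dd^T,\qquad F_G^TF_G=\frac{c_ic_j}{\phi}\,dd^T.$$

The quotient space is one-dimensional, with coordinate $d^Tx$. Hence

$$\gamma(\{i,j\})=\frac{\sqrt{(a_{ii}+a_{ij})(a_{ii}+a_{ji})(a_{jj}+a_{ij})(a_{jj}+a_{ji})}}{a_{ii}a_{jj}-a_{ij}a_{ji}}. \tag{4.2}$$

For any smoother, $\Gamma_G$ is the disk with center $\lambda_0=(d^TM_G^{-1}d)\det A_G/\phi$ and radius $\gamma(G)|\lambda_0|$. Point Jacobi is thus already optimal for pairs, provided that its damping is chosen pair by pair so that $\lambda_0=1$.

## 5. Examples

We consider two five-point stencils. The first is the Laplacian. The second is the upwind stencil for $\nu=0$, normalized to have center $1$, west entry $-a$, and south entry $-b$, with $a+b=1$ and $a\ge b\ge0$.

Table 1 compares three factors. The first is the bound $(1-1/(2\kappa(G)))^{1/2}$ of [11, (3.16)]. The second is the exact worst case for the same scheme, namely $\min_\alpha\max_{\Gamma_G}|1-\alpha\lambda|$ for damped Jacobi with $\omega=\frac12$. The third is $\gamma(G)$.

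**Table 1.** *Guaranteed convergence factors.*

| Aggregate | $\kappa(G)$ | Bound in [11] | Exact, damped Jacobi | $\gamma(G)$ |
|---|---|---|---|---|
| Laplacian, pair | $2$ | $\sqrt3/2$ | $3/5$ | $3/5$ |
| Laplacian, $2\times2$ box | $2$ | $\sqrt3/2$ | $3/5$ | $1/2$ |
| Upwind, horizontal pair | $1/a$ | $\sqrt{1-a/2}$ | $b$ | $b$ |
| Upwind with $b=0$, horizontal line of $m$ nodes | $1/(1-\cos\frac\pi m)$ | $\cos\frac{\pi}{2m}$ | $\cos\frac\pi m$ | $0$ |
| Upwind, $2\times2$ box | $1/b$ | $\sqrt{1-b/2}$ | not computed | $a^2+b^2$ |

The entries for pairs follow from (4.2). For the Laplacian box, $R=C=2I$, and $A_G$ has eigenvalues $4,4,6$ on $\mathbf 1^\perp$. So $\Gamma_G$ is the union of the disks with diameters $[\frac14,\frac34]$ and $[\frac12,1]$. For the line, the flux enters at one node and leaves at one node, so $E_G=F_G=0$. The matrix $\hat A_G$ is the identity minus a cyclic shift, and $\Gamma_G=\{\frac12(1-e^{2\pi\mathrm ij/m}):0<j<m\}$.

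For the upwind box, order the nodes SW, SE, NW, NE. Then $r=(1,b,a,0)^T$ and $c=(0,a,b,1)^T$, and the nonzero part of $C^{1/2}A_G^{-1}R^{1/2}$ is

$$\begin{pmatrix}a^{3/2}&\sqrt{ab}&0\\ b^{3/2}&0&\sqrt{ab}\\ 2ab&b^{3/2}&a^{3/2}\end{pmatrix}.$$

This matrix is singular, has largest singular value 1, and has squared Frobenius norm $1+(1-2ab)^2$. Hence $\gamma(G)=1-2ab=a^2+b^2$.

In this last example, the worst case is already reached by the constant flow on an infinite grid. Let $b>0$, and consider a Fourier mode that is multiplied by $X$ from a box to its west neighbor, and by $Y$ to its south neighbor. A block Jacobi step enforces $e_4=be_2+ae_3$. After the coarse grid correction, we may therefore normalize $(e_2,e_3,e_4)=(\zeta+a,\zeta-b,\zeta)$. The condition $P^TAe=0$ becomes

$$2\zeta\,(1-aX-bY)=a^2(X-1)-b^2(Y-1).$$

The next block Jacobi step multiplies $e_2-e_3$ by

$$(a-b)(a^2X-b^2Y)+2ab\,\zeta\,(Y-X).$$

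For $X=e^{-\mathrm ibt}$, $Y=e^{\mathrm iat}$, and $t\to0$, one has $\zeta(Y-X)\to1$, so this factor tends to $a^2+b^2$.

Finally, $\gamma(G)$ depends continuously on $A_G$. Suppose that the blocks of some $A\in\mathcal M$ are, up to scaling, close to upwind boxes, as for a slowly varying flow without stagnation points. Corollary 4.2 then guarantees, up to a small error, the worst factor predicted by Fourier analysis with frozen coefficients.

## 6. Conclusions

For nonsingular M-matrices with nonnegative row and column sums, we have determined what the diagonal blocks of the aggregates imply about the size-independent convergence factor of a two-grid scheme with one block diagonal smoothing step. For a given smoother, the answer is the union of the sets $\Gamma_G$. After optimization over the smoother and the polynomial acceleration, it is the largest entry–exit correlation $\gamma(G)$. Both can be computed while the aggregates are formed.

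The analysis does not cover recursive cycles or smoothers that couple different aggregates. We have also not studied the coarsening ratios or running times that result from using $\gamma$ in an aggregation algorithm.

## Appendix A. Proof of Lemma 3.4

Let $\mathcal V$ be the real vector space of finitely supported signed measures on $\mathbb R^2$ with zero mass and zero first moment. For $\pi\in\mathcal V$, define

$$N(\pi)=\inf\Big\{\sum_l\beta_l|v_l|^2:\ \beta_l>0,\ \ \pi+\sum_l\beta_ls_{z_l,v_l}\succeq0\Big\},$$

where the sums are finite and possibly empty. We have to find a convex combination $\pi$ of translates of $\tau$ with $N(\pi)<\varepsilon$.

We first show that $N$ is finite. Call $t\delta_a+(1-t)\delta_b-\delta_z$ a *spread* if $0<t<1$ and $z=ta+(1-t)b$. Spreads span $\mathcal V$: merging atoms two at a time at their barycenter reduces the positive and the negative part of $\pi$ to the same single atom. If $v$ is a large multiple of $a-b$, the segment $[z-\theta v,\,z+(1-\theta)v]$ contains $a$ and $b$. A convex function lies below its chord on this segment, so $s_{z,v}$ minus the spread is $\succeq0$. Since each spread is itself $\succeq0$, $N$ is finite. It is clearly nonnegative and sublinear.

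Next, let $\mathcal F$ be the set of smooth functions $f$ with $0\le\nabla^2f\le b_0I$, where $b_0=2/(\theta(1-\theta))$. We claim that

$$N(\pi)\le\sup_{f\in\mathcal F}\Big(-\int f\,d\pi\Big). \tag{A.1}$$

By the Hahn–Banach theorem, there is a linear functional $\ell\le N$ on $\mathcal V$ with $\ell(\pi)=N(\pi)$. Extend it linearly to all finitely supported measures, and set $f(z)=-\ell(\delta_z)$. As $N$ vanishes on spreads, $f$ is convex, hence continuous. As $N(-s_{z,v})\le|v|^2$, we also have $\int f\,ds_{z,v}\le|v|^2$ for all $z,v$.

Both properties are preserved by mollification. For a smooth function,

$$\int f\,ds_{z,v}=\tfrac12\theta(1-\theta)\,v^T\nabla^2f(z)\,v+o(|v|^2).$$

Thus the mollifications of $f$ belong to $\mathcal F$. They converge pointwise to $f$, which proves (A.1).

Now let $\chi$ be a smooth, compactly supported probability density, and set $\chi_L(\zeta)=L^{-2}\chi(\zeta/L)$. For $f\in\mathcal F$, define

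$$f_L(z)=\int f(z+\zeta)\chi_L(\zeta)\,d\zeta,\qquad\psi_f(\zeta)=\int f\,d\tau^\zeta.$$

The function $f_L$ is convex. Moving one derivative onto $\chi_L$ shows that its third derivatives are $O(1/L)$, uniformly in $f\in\mathcal F$. Expand $f_L$ to second order at the origin and integrate against $\tau$. The constant and linear terms vanish, and the quadratic term is nonnegative by the hypothesis on the second moments. Hence

$$\int\psi_f\,\chi_L\,d\zeta=\int f_L\,d\tau\ge-C_1/L,$$

with $C_1$ independent of $f$ and $L$. Fix $L$ such that $C_1/L\le\varepsilon/3$.

Finally, since $\tau$ has zero mass,

$$|\nabla\psi_f(\zeta)|=\Big|\int\big(\nabla f(z+\zeta)-\nabla f(\zeta)\big)\,d\tau(z)\Big|\le b_0\int|z|\,d|\tau|(z).$$

The functions $\psi_f$ are therefore uniformly Lipschitz. Partition the support of $\chi_L$ into finitely many small cells. Let $\alpha_k$ be the mass of the $k$th cell and $\zeta_k$ a point of it, discarding cells of zero mass. If the cells are small enough, then $\sum_k\alpha_k\psi_f(\zeta_k)\ge-2\varepsilon/3$ for all $f\in\mathcal F$. By (A.1), $N\big(\sum_k\alpha_k\tau^{\zeta_k}\big)<\varepsilon$. ∎

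## References

[1] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[2] G. Earle and B. Van Koten, *Aggregation methods for computing steady-states in statistical physics*, arXiv:2209.11164.

[3] D. Hinrichsen and B. Kelb, *Spectral value sets: A graphical tool for robustness analysis*, Systems Control Lett., 21 (1993), pp. 127–136.

[4] O. A. Krzysik, B. S. Southworth, G. A. Wimmer, A. Ali, J. Brannick, and K. Kahl, *Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems*, arXiv:2505.05598.

[5] J. Mandel and B. Sekerka, *A local convergence proof for the iterative aggregation method*, Linear Algebra Appl., 51 (1983), pp. 163–172.

[6] T. A. Manteuffel and B. S. Southworth, *Convergence in norm of nonsymmetric algebraic multigrid*, SIAM J. Sci. Comput., 41 (2019), pp. S269–S296.

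[7] R. Nabben and L. Rooch, *Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods*, arXiv:2604.21815.

[8] A. Napov and Y. Notay, *Algebraic analysis of aggregation-based multigrid*, Numer. Linear Algebra Appl., 18 (2011), pp. 539–564.

[9] A. Napov and Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput., 34 (2012), pp. A1079–A1109.

[10] Y. Notay, *Algebraic analysis of two-grid methods: The nonsymmetric case*, Numer. Linear Algebra Appl., 17 (2010), pp. 73–96.

[11] Y. Notay, *Aggregation-based algebraic multigrid for convection-diffusion equations*, SIAM J. Sci. Comput., 34 (2012), pp. A2288–A2316.

[12] Y. Notay, *Analysis of two-grid methods: The nonnormal case*, Math. Comp., 89 (2020), pp. 807–827.

[13] L. Pomatto, P. Strack, and O. Tamuz, *Stochastic dominance under independent noise*, J. Polit. Econ., 128 (2020), pp. 1877–1900.

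[14] A. Rényi, *On measures of dependence*, Acta Math. Acad. Sci. Hungar., 10 (1959), pp. 441–451.

[15] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

[16] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

[17] R. S. Varga, *Geršgorin and His Circles*, Springer, 2004.

[18] X. Xu, *Convergence analysis of two-grid methods for nonsymmetric positive definite systems*, arXiv:2204.07918.
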